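# Approximating convex multi-objective programming problems in one, two or three rounds of scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximation algorithms for convex multi-objective problems solve scalar problems whose parameters depend on earlier results. We study how many rounds of such feedback are needed. The number $p$ of objectives is fixed, the objective values lie in a known box, methods are deterministic, and we count only the scalar problems, which are solved exactly. We first consider methods that use only the ray problem of Ehrgott, Shao and Schöbel with a fixed interior point, or only weighted sums. We prove that three rounds achieve error $\epsilon$ with the optimal number $O(\epsilon^{-(p-1)/2})$ of scalar problems, without differentiability or dual information. Two rounds achieve this order if and only if Danzer's problem from discrete geometry has a positive answer in dimension $p-1$. They always come within a factor $O(\sqrt{\log(1/\epsilon)})$ of it. For the elastic constraint method we give an explicit list of parameters that achieves the optimal order in one round.

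**Keywords** Multi-objective optimization · Convex optimization · Approximation algorithm · Lower bound · Danzer's problem

## 1 Introduction

A convex optimization problem with several conflicting objectives usually has infinitely many nondominated points. They are approximated by solving finitely many single objective problems, called scalarizations. These can be solved in parallel as long as the parameters of one do not depend on the result of another. The effort of a method is therefore described by two numbers: how many scalarizations it solves, and in how many rounds.

Ehrgott, Shao and Schöbel [11] have extended Benson's outer approximation algorithm [7] to convex problems. Their algorithm finds boundary points on rays from a fixed interior point and selects new rays by means of supporting hyperplanes. Their construction of the hyperplanes requires differentiability. They compare the algorithm with the weighted sum and elastic constraint methods, and argue that these give no guarantee of quality unless their parameters are controlled. They also ask how quality and effort are related.

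Löhne, Rudloff and Ulus [16] have removed the differentiability assumption by using dual optimal solutions. For $p$ objectives and error $\epsilon$, bounds of the optimal order $\epsilon^{-(p-1)/2}$ on the number of iterations are known for several adaptive algorithms. We refer to Rote [17] for $p=2$, and to Klamroth and Tind [15] and Ararat, Ulus and Umer [2], who build on Kamenev's work on convex bodies [14]. These algorithms refine the approximation sequentially. Parallel and batch variants of the algorithm of [2] are studied in [1], and a related hierarchical construction with logarithmically many levels is given in [4]. If Euclidean projections are available, the constructions of Dudley [9] and of Bronshtein and Ivanov [8] need no feedback. For rays and weighted sums some feedback is necessary, a phenomenon that goes back to Sonnevend's work on convex functions [19].

In this paper we consider bounded problems, a fixed number of objectives and deterministic methods. We show that three rounds of ray problems, or of weighted sums, give the optimal order for the total number of scalarizations. No hyperplanes are used, so the difficulty that [11] meets in the non-differentiable case does not arise.

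The question whether two rounds suffice turns out to be equivalent to Danzer's problem [5,18]. This problem asks for a set of bounded density in $\mathbb R^{p-1}$ that meets every convex set of volume one. We bound the cost of two rounds from above and from below in terms of the finite version of that problem. We do not solve Danzer's problem, so for $p\ge3$ we determine the cost of two rounds only up to a factor $O(\sqrt{\log(1/\epsilon)})$. Finally, we show that the elastic constraint method needs no feedback at all.

In Sect. 2 we introduce the model and state the main theorem. In Sect. 3 we reduce it to statements about convex functions. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 treats the elastic constraint method, and Sect. 7 concludes.

## 2 Convex multi-objective programming problems and scalarizations

Throughout, $p\ge2$ is fixed and $d=p-1$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We write $e=(1,\dots,1)^T$, $\leqq$ for the componentwise order and $|\cdot|$ for the Euclidean norm. The closed unit ball of $\mathbb R^d$ is $B$, and $\omega=\operatorname{vol}B$. If $E$ is an ellipsoid centred at the origin, $\|\cdot\|_E$ is the norm with unit ball $E$.

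Consider the problem
$$\min\{f(x)=(f_1(x),\dots,f_p(x))^T: x\in\mathcal X\},\tag{1}$$
where $\mathcal X$ is nonempty, compact and convex and the $f_i$ are convex and continuous. We assume that the objectives are scaled so that $\mathcal Y=f(\mathcal X)\subseteq[0,1]^p$. Let $\mathcal P=\mathcal Y+\mathbb R^p_{\geqq}$. We fix the interior point $\hat p=2e$ of $\mathcal P$.

**Definition 2.1** A set $\mathcal P^i$ is an *$\epsilon$-approximation* if $\mathcal P+\epsilon e\subseteq\mathcal P^i\subseteq\mathcal P$.

In this case $\mathcal P^i-\epsilon e$ is an outer approximation of $\mathcal P$. Moreover, if $y$ is nondominated in $\mathcal P^i$, then no point of $\mathcal P$ strictly dominates $y-\epsilon e$. This is the guarantee of [11, Theorem 4.3].

The three scalarizations that appear in [11] are
$$\begin{aligned}
&\mathrm R(w)&&\max\{\rho: x\in\mathcal X,\ f(x)\leqq\hat p-\rho w\},\\
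&\mathrm{WS}(\lambda)&&\min\{\lambda^Tf(x):x\in\mathcal X\},\\
&\mathrm{EC}(j,\mu,\pi)&&\min\Big\{f_j(x)+\sum_{i\ne j}\pi_is_i: x\in\mathcal X,\ f_i(x)-s_i\le\mu_i,\ s_i\ge0\ (i\neq j)\Big\}.
\end{aligned}$$
Here $w$ has a positive component, $0\ne\lambda\geqq0$ and $\pi\geqq0$. Up to the scaling of $w$, the ray problem $\mathrm R(w)$ is programme (6) of [11]. For the elastic constraint problem EC see [10].

The *answer* to a scalarization consists of its optimal value, an optimal solution, and a hyperplane supporting $\mathcal P$ at the boundary point found. This point is $\hat p-\rho w$ for $\mathrm R(w)$ and $f(x)$ otherwise.

**Definition 2.2** An *$r$-round method* submits $r$ finite lists of scalarizations. Each list is determined by $\epsilon$ and the answers to the earlier lists. The method has no other access to (1). It must return an $\epsilon$-approximation for every problem (1) and every valid choice of answers. Its *cost* is the worst-case total length of the lists.

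The following bound is a form of the classical lower bound for approximating a ball.

**Proposition 2.3** *For small $\epsilon$, every method costs at least $c\,\epsilon^{-d/2}$, whatever the number of rounds and the types of scalarization.*

*Proof* Let $f(x)=x$, let $\mathcal X$ be the ball with centre $e/2$ and radius $1/2$, and put $\eta=2\sqrt p\,\epsilon$. For a unit vector $\lambda\geqq0$, the cap $\{x\in\mathcal X:\lambda^T(x-e/2)<\eta-1/2\}$ lies within distance $\sqrt\eta$ of $(e-\lambda)/2$. Hence there are $c\,\epsilon^{-d/2}$ disjoint caps. If one of them contains no returned solution, all answers remain valid when it is deleted from $\mathcal X$. The deletion increases $\min_{\mathcal P}\lambda^Ty$ by $\eta>\epsilon\lambda^Te$, so no set is an $\epsilon$-approximation for both problems. □

For $0<v\le1$ let $n(v)$ be the least size of a set that meets every closed convex subset of $[0,1]^d$ of volume at least $v$. Define
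$$D(v)=\sup\{v'n(v'):v\le v'\le1\}.$$
Then $D\ge1$ and $D$ is nonincreasing. Danzer's problem asks whether some set with $O(R^d)$ points in $RB$, as $R\to\infty$, meets every convex subset of $\mathbb R^d$ of volume one. The answer is positive for $d=1$. We know of no answer for any $d\ge2$.

**Theorem 2.4** (Solomon and Weiss [18]) *We have $D(v)\le C\log(2/v)$. The function $D$ is bounded if and only if Danzer's problem has a positive answer in $\mathbb R^d$.*

It makes no difference here whether one uses convex sets, arbitrarily oriented boxes or ellipsoids. Indeed, by John's theorem [13], the ellipsoid $\sigma+T$ of largest volume in a convex body $K\subset\mathbb R^d$, with centre $\sigma$, satisfies $K\subseteq\sigma+dT$.

We can now state the main result.

**Theorem 2.5** *Fix one of the two types $\mathrm R$ and $\mathrm{WS}$. Let $N_r(\epsilon)$ be the least cost of an $r$-round method that uses only this type. For all sufficiently small $\epsilon$ the following statements hold.*

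1. $c\,\epsilon^{-d}\le N_1(\epsilon)\le C\epsilon^{-d}$.
2. *With $\gamma=1/(14d^3)$,*
$$c\,\epsilon^{-d/2}\sqrt{D(\epsilon^\gamma)}\le N_2(\epsilon)\le C\epsilon^{-d/2}\sqrt{D(\epsilon^{d/2})}.$$
3. $c\,\epsilon^{-d/2}\le N_r(\epsilon)\le C\epsilon^{-d/2}$ *for every $r\ge3$.*

*The upper bounds do not use the hyperplanes in the answers. The lower bounds hold even for problems with linear objectives whose constraints satisfy Slater's condition and are continuously differentiable near $\mathcal X$.*

**Corollary 2.6** *We have $N_2(\epsilon)=O(\epsilon^{-d/2}\sqrt{\log(1/\epsilon)})$. Moreover, $N_2(\epsilon)=O(\epsilon^{-d/2})$ if and only if Danzer's problem has a positive answer in $\mathbb R^{p-1}$.*

The corollary follows from Statement 2 and Theorem 2.4. Statement 1 and the lower bound in Statement 3 are of a standard kind and are included for comparison.

## 3 Reduction to convex functions

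Let $J$ be a linear isometry from $\mathbb R^d$ onto $\{w\in\mathbb R^p:e^Tw=0\}$, and put $w(u)=e/p+Ju$. Then $w(B)$ contains the simplex $\Lambda=\{\lambda\geqq0:e^T\lambda=1\}$. Let $U=\operatorname{int}2B$. We write $F'(z;\xi)$ for the directional derivative of $F$.

**Definition 3.1** A finite set $Z$ is *$\delta$-fine* for a convex function $F$ on a set $A$ if every $u\in A$ is a convex combination $\sum_{z\in Z}\nu_zz$ with
$$\sum_z\nu_zF'(z;z-u)\le\delta .$$

This property is preserved when we enlarge $Z$, add an affine function to $F$, or change variables affinely. If $\ell_z$ is any affine minorant of $F$ with $\ell_z(z)=F(z)$, then
$$F(u)\ge\ell_z(u)\ge F(z)-F'(z;z-u).$$
Averaging these inequalities and using $\sum_z\nu_zF(z)\ge F(u)$, we obtain
$$\sum_z\nu_zF(z)\le F(u)+\delta\qquad\text{and}\qquad\max_z\ell_z(u)\ge F(u)-\delta.\tag{2}$$

Consider procedures that evaluate an unknown convex 1-Lipschitz function on $U$ in $r$ rounds, so that the evaluated points always form a $\delta$-fine set on $B$. Let $M_r(\delta)$ be the least worst-case number of evaluations. The vertices of a grid of cubes of diameter $\min\{\delta,1/2\}$ show that
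$$M_1(\delta)\le C(1+\delta^{-d}).\tag{3}$$

**Proposition 3.2** *For both types of scalarization, $N_r(\epsilon)\le M_r(\epsilon/(4p))$.*

*Proof* Let $\delta=\epsilon/(4p)$. In both cases we return as $\mathcal P^i$ the convex hull of the computed points $f(x)$ plus $\mathbb R^p_{\geqq}$. Clearly $\mathcal P^i\subseteq\mathcal P$.

*Rays.* Let $H$ be the gauge function of $\hat p-\mathcal P$. This set contains $[-1,1]^p$, so $F(u)=H(w(u))$ is convex and 1-Lipschitz. It is positive because $\mathcal P\subseteq\mathbb R^p_{\geqq}$. The optimal value of $\mathrm R(w(z))$ is $1/F(z)$. Solving this problem therefore evaluates $F(z)$ and places $y^z=\hat p-w(z)/F(z)$ in $\mathcal P^i$.

Let $y\in\mathcal Y$. Then $\hat p-y=\rho w(u)$ with $w(u)\in\Lambda$, $0<\rho\le2p$ and $F(u)\le1/\rho$. By (2), $S=\sum_z\nu_zF(z)\le1/\rho+\delta$. The point
$$y'=\hat p-w(u)/S=\sum_z\frac{\nu_zF(z)}{S}\,y^z$$
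belongs to $\mathcal P^i$, and
$$y'-y=(\rho-1/S)\,w(u)\leqq\rho\delta\,(\hat p-y)\leqq\epsilon e.$$

*Weighted sums.* Let $w_+$ be the positive part of $w$ and put $H(w)=\max_{y\in\mathcal Y}w_+^T(e-y)$. Then $F(u)=H(w(u))/\sqrt p$ is convex and 1-Lipschitz. It is evaluated at $z$ by solving $\mathrm{WS}(w(z)_+)$. Let $y^z\in\mathcal Y$ be the point found. Put $q^z_i=1-y^z_i$ if $w_i(z)>0$, and $q^z_i=0$ otherwise.

The function $\ell_z(u)=w(u)^Tq^z/\sqrt p$ is a minorant of $F$ that is exact at $z$. By (2), for each $\lambda\in\Lambda$ there is a $z$ with
$$\lambda^T(e-y^z)\ge\lambda^Tq^z\ge H(\lambda)-\sqrt p\,\delta.$$
Thus $\lambda^Ty^z\le\min_{\mathcal P}\lambda^Ty+\epsilon$. By the separation theorem, $\mathcal P+\epsilon e\subseteq\mathcal P^i$. □

For the lower bounds let $\mathcal G$ be the class of smooth convex functions $F$ on $\mathbb R^d$ with Lipschitz constant at most $3d$ and $|F(0)|\le2$. Consider procedures that evaluate $F$ and $\nabla F$ in $r$ rounds. Such a procedure has *accuracy $\delta$* if any two functions in $\mathcal G$ that give the same results differ by at most $\delta$ on $B$. Let $L_r(\delta)$ be the least worst-case number of evaluation points needed for accuracy $\delta$.

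**Proposition 3.3** *For both types of scalarization, $N_r(\epsilon)\ge L_r(C\epsilon)$. This remains true for the differentiable problems described in Theorem 2.5.*

*Proof* We choose a small constant $\kappa>0$ and then a small constant $\eta>0$, both depending only on $p$. For $F\in\mathcal G$ put
$$\Phi(w)=(e^Tw)\,F\Big(\frac{J^Tw}{\kappa\,e^Tw}\Big),\qquad e^Tw>0.$$
This function is smooth, convex and positively homogeneous. On $\mathbb R^p_{\geqq}\setminus\{0\}$ its gradient is bounded in terms of $p$ and $\kappa$. One evaluation of $F$ and $\nabla F$ gives $\Phi(w)$ and $\nabla\Phi(w)$.

We associate with $F$ a problem with $f(x)=x$ in which each answer can be formed from at most one evaluation. A method for (1) then yields a procedure for $\mathcal G$. If $F$ and $\bar F$ give the same results, the method returns the same set for both, so
$$\mathcal P_F+\epsilon e\subseteq\mathcal P_{\bar F}\quad\text{and}\quad\mathcal P_{\bar F}+\epsilon e\subseteq\mathcal P_F.\tag{4}$$

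*Rays.* Let $\mathcal X=\{x\in[0,1]^p:g(x)\le0\}$, where
$$g(x)=1/2-e^Tx+\eta\,\Phi(\hat p-x).$$
For small $\eta$, the last term has absolute value at most $1/4$ on the cube, and $g$ is decreasing there in each variable. Hence $e/2$ is a Slater point, and $3/4$ times each coordinate unit vector is feasible. The set $\mathcal P_F$ consists of $\mathcal X$ and all $y\geqq0$ with a component at least 1.

A ray from $\hat p$ meets the cube only if all components of $w$ are positive. In that case
$$g(\hat p-\rho w)=1/2-2p+\rho\,(e^Tw+\eta\Phi(w)).$$
So the boundary point $y$ on a ray is independent of $F$ or is determined by $\Phi(w)$. The componentwise minimum of $y$ and $e$ is an optimal solution. If some $y_i=0$, a coordinate hyperplane supports $\mathcal P_F$ at $y$. Otherwise $y\in(0,1)^p$, and the supporting hyperplane has normal $e+\eta\nabla\Phi(w)$.

For $u\in B$ put $\rho_F(u)=(2p-1/2)/(1+\eta F(u))$. For small $\kappa$ and $\eta$, the point $\hat p-\rho_F(u)w(\kappa u)$ is close to $e/(2p)$ and so lies in the open cube. Hence $\rho_F(u)$ is the optimal value of $\mathrm R(w(\kappa u))$. Since $w(\kappa u)\geqq e/(2p)$, (4) gives $|\rho_F(u)-\rho_{\bar F}(u)|\le2p\epsilon$. Therefore $|F(u)-\bar F(u)|\le C\epsilon$.

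*Weighted sums.* Let $K=\operatorname{conv}\{e/2-\eta\nabla\Phi(\lambda):\lambda\in\Lambda\}$ and $\mathcal X=\{x:\operatorname{dist}(x,K)^2\le1/16\}$. For small $\eta$ this set lies in $[0,1]^p$. Its constraint is continuously differentiable and has a Slater point.

For $\lambda,\lambda'\in\Lambda$ we have $\lambda^T\nabla\Phi(\lambda')\le\Phi(\lambda)$, with equality if $\lambda'=\lambda$. Hence $e/2-\eta\nabla\Phi(\lambda)-\lambda/(4|\lambda|)$ solves $\mathrm{WS}(\lambda)$. The optimal value is $1/2-\eta\Phi(\lambda)-|\lambda|/4$, and $\lambda$ is a supporting normal. By (4), the optimal values for $F$ and $\bar F$ differ by at most $\epsilon$. Taking $\lambda=w(\kappa u)$ gives $|F(u)-\bar F(u)|\le\epsilon/\eta$ on $B$. □

## 4 An approximation algorithm with two or three rounds

The first round is used to cover $B$ by ellipsoids on each of which $F$ is close to a known affine function. The remaining rounds treat these ellipsoids in parallel.

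Our covering is related to the economic cap covering of Bárány and Larman [6]. The idea of counting small caps through the volumes of their polar partners is taken from Arya et al. [3], where the caps have a common width. We need a common volume and all widths at once, and give a direct proof.

Let $\tilde F:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, and let $G=\tilde F+|\cdot|^2/2$. For $u\in B$ and $0<t\le1$ consider the $t$-subdifferential
$$K=\{\theta:G(u+\xi)\ge G(u)+\theta^T\xi-t\ \text{ for all }\xi\}.$$
Its support function is given by [12, Theorem XI.2.1.1]:
$$\max_{\theta\in K}\theta^T\xi=\inf_{s>0}\frac{G(u+s\xi)-G(u)+t}{s}.\tag{5}$$
For a subgradient $\theta^0$ of $G$ at $u$ we have
$$(\theta^0)^T\xi+|\xi|^2/2\le G(u+\xi)-G(u)\le u^T\xi+|\xi|+|\xi|^2/2.$$
It follows that
$$\theta^0+\sqrt{2t}\,B\subseteq K\subseteq u+(1+\sqrt{2t})B.\tag{6}$$
Let $\sigma+T$ be the ellipsoid of largest volume in $K$, with centre $\sigma$, and let $T^\circ$ be the polar of $T$. We define
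$$E=E(u,t)=\frac t{2d}\,T^\circ,\qquad\varphi(\xi)=G(u+\xi)-G(u)-\sigma^T\xi .$$

**Proposition 4.1** *The following statements hold.*

1. *$\varphi(\xi)\ge t\|\xi\|_E/(2d)-t$ for all $\xi$, and $\varphi\le t/2$ on $E$.*
2. *$E\subseteq\sqrt{t/8}\,B$, $\ \sigma+T\subseteq4B$, and $E(u,1)\supseteq B/(6d)$.*
3. *$\operatorname{vol}E\cdot\operatorname{vol}T=\omega^2(t/(2d))^d$ and $\operatorname{vol}E(u,t)\le2^d\operatorname{vol}E(u,t/2)$.*
4. *There is an affine function $a$ with $|\tilde F-a|\le t$ on $u+E$.*

*Proof* We have $\max_{\theta\in T}\theta^T\xi=t\|\xi\|_E/(2d)$, so the first inequality follows from $\sigma+T\subseteq K$.

Let $0\neq\xi\in E$. Since $K\subseteq\sigma+dT$, we have $|(\theta-\sigma)^T\xi|\le t/2$ on $K$. The infimum in (5) is attained, because $t>0$ and $G$ grows quadratically. Hence there are $s,s'>0$ with
$$\varphi(s\xi)+t\le st/2,\qquad\varphi(-s'\xi)+t\le s't/2.$$
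Convexity and $\varphi(0)=0$ give $1\le ss'/(s+s')$, so $s>1$. Thus $\varphi(\xi)\le\varphi(s\xi)/s\le t/2$.

By (6) and the symmetry of $T$ we have $(\sqrt{2t}/d)B\subseteq T\subseteq3B$. Together with (6) this gives Statement 2. Statement 3 holds because $\operatorname{vol}T\operatorname{vol}T^\circ=\omega^2$ and $\operatorname{vol}T$ is nondecreasing in $t$.

Finally, $\tilde F(u+\xi)$ differs from an affine function by $\varphi(\xi)-|\xi|^2/2$. On $E$ this difference lies in $[-17t/16,\,t/2]$, an interval of length less than $2t$. □

**Proposition 4.2** *Let $A\subseteq B$ and $v>0$. Suppose that for each $u\in A$ we are given $t_u\in\{1,\frac12,\frac14,\dots\}$ such that $E_u=E(u,t_u)$ satisfies $v\le\operatorname{vol}E_u\le2^dv$. Then there is a finite set $A'\subseteq A$ with*
$$A\subseteq\bigcup_{u\in A'}(u+E_u/8)\qquad\text{and}\qquad\sum_{u\in A'}t_u^d\le Cv .$$

*Proof* Let $\sigma_u$ and $T_u$ belong to the pair $(u,t_u)$, and put $S_u=\sigma_u+T_u/2\subseteq4B$. By Proposition 4.1,
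$$\operatorname{vol}S_u\ge c\,t_u^d/v\qquad\text{and}\qquad t_u^d\ge c\,v^2.\tag{7}$$
Choose a point $z\in A$ with largest $t_z$ and call it a leader. Its class consists of all $u\in A$ with $S_u\cap S_z\ne\emptyset$. Remove the class and repeat with the remaining points. The sets $S_z$ of the leaders are disjoint. By (7) the process ends, and the sum of $t_z^d$ over the leaders is at most $Cv$.

Let $u$ belong to the class of $z$, so that $t_u\le t_z$. Take $\theta\in S_u\cap S_z$ and put $\Gamma(\xi)=G(\xi)-\theta^T\xi$. For $y\in\{u,z\}$ we have $|(\theta-\sigma_y)^T\xi|\le t_y\|\xi\|_{E_y}/(4d)$. Proposition 4.1 therefore gives
$$\begin{aligned}
\Gamma(y+\xi)&\ge\Gamma(y)+t_y\|\xi\|_{E_y}/(4d)-t_y&&\text{for all }\xi,\\
\Gamma(y+\xi)&\le\Gamma(y)+t_y&&\text{for }\xi\in E_y.
\end{aligned}$$
In particular $\Gamma(u)\le\Gamma(z)+t_u$. For $\xi\in E_u$ we obtain
$$\Gamma(z)+\frac{t_z}{4d}\|u+\xi-z\|_{E_z}-t_z\le\Gamma(u+\xi)\le\Gamma(z)+2t_z .$$
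Hence $u+E_u\subseteq z+12d\,E_z$, and by symmetry $E_u\subseteq12d\,E_z$. Since $\operatorname{vol}E_u\ge2^{-d}\operatorname{vol}E_z$, a comparison of semi-axes gives $E_u\supseteq c_0E_z$ with $c_0=2^{-d}(12d)^{1-d}$.

In the class of $z$ choose a maximal subset whose mutual distances in $\|\cdot\|_{E_z}$ exceed $c_0/8$. The class lies in $z+12d\,E_z$, so this subset has at most $C$ elements. The sets $u+E_u/8$ of its elements cover the class. The union of these subsets is the required $A'$. □

The function $\tilde F$ will only be a guess for $F$. The next result shows that a guess is enough.

**Proposition 4.3** *Let $F$ be convex on $U$ and equal to $\tilde F$ on a finite set $Z$. Let $E=E(u,t)=LB$ with a matrix $L$, and let $a$ be as in Proposition 4.1. If $Z$ meets every translate of $E/8$ contained in $u+E$, then*
$$F_u(\xi)=\frac1{2t}(F-a)(u+L\xi/8)$$
*is 1-Lipschitz on $U$.*

*Proof* Use affine coordinates in which $u+E$ is the unit ball. For each unit vector $\theta$ there is a $z\in Z\cap B$ with $\theta^Tz\ge3/4$. Hence $\frac34B\subseteq\operatorname{conv}(Z\cap B)$, and $F-a\le t$ on $\frac34B$.

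There is also a $z^0\in Z$ with $|z^0|\le1/8$. For $|y|\le1/2$ we have $|2z^0-y|\le3/4$, so
$$(F-a)(y)\ge2(F-a)(z^0)-(F-a)(2z^0-y)\ge-3t.$$
A convex function that varies by at most $4t$ on $\frac12B$ is $16t$-Lipschitz on $\frac14B$. Rescaling gives the claim. □

We call a finite set $Z\subset U$ and a positive nondecreasing function $V$ on $(0,1]$ *admissible* if the following conditions hold.

- (a) $V(1)\le\operatorname{vol}(B/(6d))$, and $V(t)/t^{d/2}\to\infty$ as $t\to0$.
- (b) If $0<t\le1$ and $E\subseteq\sqrt t\,B$ is a centred ellipsoid with $\operatorname{vol}E\ge V(t)$, then $Z$ meets every translate of $E/8$ contained in $\frac32B$.

**Algorithm 4.4** (Approximation in $r+1$ rounds, for admissible $Z$ and $V$)

**Initialization.**

- (i1) Evaluate $F$ on $Z$. This is the first round.
- (i2) Choose a convex 1-Lipschitz function $\tilde F$ on $\mathbb R^d$ with the same values on $Z$.
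- (i3) For $u\in B$ let $t_u$ be the smallest $t\in\{1,\frac12,\frac14,\dots\}$ with $\operatorname{vol}E(u,t)\ge V(t)$. Put $E_u=E(u,t_u)$.
- (i4) Choose a finite set $A'\subseteq B$ such that the sets $u+E_u/8$, $u\in A'$, cover $B$.

**Remaining rounds.**

- (k1) For all $u\in A'$ in parallel, apply an optimal $r$-round procedure to $F_u$ with tolerance $\delta/(2t_u)$.

**Result.**

- (r1) Return all points at which $F$ has been evaluated.

Step (i2) is possible because $F$ itself has a convex 1-Lipschitz extension. By (a) and Proposition 4.1, the number $t_u$ exists and
$$V(t_u)\le\operatorname{vol}E_u\le2^dV(t_u/2)\le2^dV(t_u).\tag{8}$$
By (b), Proposition 4.3 applies to each $E_u$. Hence Step (k1) produces a set that is $\delta$-fine for $F$ on $u+E_u/8$, and the result is $\delta$-fine on $B$. Consequently
$$M_{r+1}(\delta)\le\#Z+\sup_F\sum_{u\in A'}M_r\big(\delta/(2t_u)\big).\tag{9}$$
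We specify Step (i4) separately for two and three rounds.

**Theorem 4.5** *For all $\delta>0$ and all sufficiently small $v>0$,*
$$M_2(\delta)\le C\big(D(v)/v+v\,\delta^{-d}\big).$$

*Proof* Map a set realizing $n(v)$ to the cube $[-2,2]^d$, and let $Z$ be the part that lies in $U$. This set is admissible with the constant function $V=32^dv$.

By (8) we may choose $A'$ by applying Proposition 4.2 to $A=B$. Then $\sum_{u\in A'}t_u^d\le Cv$, and the second inequality in (7) gives $\#A'\le C/v$. By (3) and (9),
$$M_2(\delta)\le n(v)+C/v+Cv\delta^{-d}.$$
It remains to use $n(v)\le D(v)/v$ and $D\ge1$. □

In particular, Theorem 2.4 and (3) imply
$$M_2(\delta)\le C\delta^{-d/2-1/4}\qquad(0<\delta\le1).\tag{10}$$

**Theorem 4.6** *For all sufficiently small $\delta$, $M_3(\delta)\le C\delta^{-d/2}$.*

*Proof* Let $h=\sqrt\delta$, and let $Z$ consist of the vertices in $U$ of a grid of cubes of diameter $h$. Then $\#Z\le C\delta^{-d/2}$. Put
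$$V(t)=4\omega h\,t^{(d-1)/2}.$$
If $E\subseteq\sqrt t\,B$ has volume at least $V(t)$, then all its semi-axes are at least $4h$. So $E/8$ contains a ball of radius $h/2$, and the pair is admissible for small $\delta$. The same observation gives $t_u\ge\delta$ for all $u$.

For each value $t$ apply Proposition 4.2 to $\{u\in B:t_u=t\}$ with $v=V(t)$. This selects at most $CV(t)/t^d$ points. Let $A'$ be the union of the selected sets. By (10), the value $t$ contributes at most
$$C\,\delta^{1/2}\,t^{-(d+1)/2}\,(t/\delta)^{d/2+1/4}=C\,\delta^{-d/2}\,(\delta/t)^{1/4}$$
to the sum in (9). The sum of $(\delta/t)^{1/4}$ over all powers of two $t\ge\delta$ is bounded. □

## 5 Constructing lower bounds in the differentiable case

A region missed by the first round can hide a corner of the graph of $F$. The second round must then search the whole region for it. We first make this precise.

**Definition 5.1** Let $E$ be a centred ellipsoid whose semi-axes are at least $\tau>0$. Disjoint sets $u^k+E\subseteq B$, $k=1,\dots,M$, form a *system of depth $\tau$* if there are a convex $3d$-Lipschitz function $F_0$ on $\mathbb R^d$ and affine $2d$-Lipschitz functions $a_k$ such that
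$$F_0(u)-a_k(u)\ge\tau\big(\|u-u^k\|_E-\tfrac14\big)\ \text{ for all }u,\qquad F_0-a_k\le\tau/2\ \text{ on }u^k+E/4 .$$

**Proposition 5.2** *Suppose that the first round of a two-round procedure with accuracy $\delta$ misses all $M$ sets of a system of depth $\tau\ge512\delta$. Then for some function in $\mathcal G$ the second round has at least $cM(\tau/\delta)^d$ points.*

*Proof* We may assume $F_0(0)=0$. Put $\rho=32\delta/\tau\le1/16$. A bar will denote convolution with a fixed smooth probability density supported in $(\delta/(3d))B\subseteq\rho E$. This changes a $3d$-Lipschitz function by at most $\delta$.

Let $Z'$ be the second round for $\bar F_0$. Each set $u^k+E/4$ contains $c\rho^{-d}$ disjoint translates of $2\rho E$. It suffices to show that $Z'$ meets all of them. Suppose that it misses $z+2\rho E\subseteq u^k+E/4$, and define
$$\begin{aligned}
F_1(u)&=\max\big\{F_0(u),\ a_k(u)+\tau\big(\tfrac12+\tfrac18\|u-z\|_E\big)\big\},\\
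F_2(u)&=\max\big\{F_1(u),\ a_k(u)+\tau\big(\tfrac12+\tfrac18\rho\big)\big\}.
\end{aligned}$$
For $s\ge0.9$ we have $s-\frac14\ge\frac12+\frac18(s+\frac14)$. Hence $F_1=F_0$ outside $u^k+0.9E$. Also $F_2=F_1$ outside $z+\rho E$. Both functions are $3d$-Lipschitz and lie between $F_0$ and $F_0+\tau$, where $\tau\le1$. So $\bar F_1,\bar F_2\in\mathcal G$.

The three smoothed functions agree outside $u^k+E$. They therefore give the same results in the first round and lead to the same second round $Z'$. The functions $\bar F_1$ and $\bar F_2$ agree outside $z+2\rho E$, so they give the same results on $Z'$ as well.

On the other hand, $F_2(z)-F_1(z)=\tau\rho/8=4\delta$. Thus $\bar F_2(z)-\bar F_1(z)\ge2\delta$, which contradicts accuracy $\delta$. □

A single missed ellipsoid gives a bound in terms of its shortest semi-axis. To obtain a bound in terms of its volume, we have to fit many of its translates into one convex function.

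**Proposition 5.3** *Let $E$ be a centred ellipsoid with semi-axes $b_1,\dots,b_d\in[b,Ab]$, where $b=\min_jb_j$ and $A$ is an integer. Let $W\subseteq\frac12B$ be measurable with volume at least $\alpha>0$, and put $q=\lceil40d\,2^dA^2/\alpha\rceil$. If all $b_j\le q^{-d}$, then there is a system of depth $\tau=b/4$ with centres $u^1,\dots,u^M\in W$ and $M\tau^d\ge c\operatorname{vol}E$.*

*Proof* Use the axes of $E$ as coordinate axes. Put $A_j=\lfloor b_j/b\rfloor$ and $h_j=q^{-j}$. We construct a tree of cubes. A cube of level $j$ has side $h_j$, and $W$ occupies at least the fraction $2^{-j}\alpha$ of it. The root, of level 0, is $[-\frac12,\frac12]^d$.

Divide a cube of level $j-1$, $1\le j\le d$, into $q^d$ equal subcubes. At least the fraction $2^{-j}\alpha$ of them satisfy the density condition for level $j$. Hence some row of subcubes in direction $j$ contains at least $40dA^2$ such subcubes. As children we choose $A_j$ of these whose centres have $j$th coordinates $s_1<\dots<s_{A_j}$ with gaps at least $40dAh_j$.

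To the $i$th child we assign an affine function $\psi_i$ of the $j$th coordinate, with slope $i/A_j$. We require that $\psi_1(s_1)=0$ and that $\psi_i$ and $\psi_{i+1}$ agree at $(s_i+s_{i+1})/2$. Then
$$|\psi_i(s)|\le h_{j-1}+|s-s_i|,\qquad\psi_i(s_i)-\psi_{i'}(s_i)\ge\frac{|s_i-s_{i'}|}{2A_j}.\tag{11}$$
The first inequality holds because $0\le\psi_i(s_i)\le h_{j-1}$. The left-hand side of the second is $1/A_j$ times the sum of the distances from $s_i$ to the midpoints lying between $s_i$ and $s_{i'}$. The largest of these distances is at least $|s_i-s_{i'}|/2$.

There are $M=\prod_jA_j$ leaves, so $M\tau^d\ge8^{-d}\prod_jb_j$. In leaf $k$ choose a point $u^k\in W$. Then $u^k+E\subseteq B$. Let $a_k$ be the sum of the $d$ affine functions along the path to this leaf, and define
$$F_0(u)=\max_k\big\{a_k(u)+\tau\|u-u^k\|_E\big\}.$$
The $a_k$ are $\sqrt d$-Lipschitz and $F_0$ is $(\sqrt d+\frac14)$-Lipschitz. We claim that
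$$a_k(u)>a_{k'}(u)+\tau\|u-u^{k'}\|_E\qquad\text{for }u\in u^k+E,\ k'\ne k.\tag{12}$$

Suppose that the paths to $k$ and $k'$ first differ at level $j$, in cubes $Q$ and $Q'$. These lie in one row, and their centres have distance $\Delta\ge40dAh_j$. For $l\ne j$, the coordinate $u_l$ is within $2h_j$ of the $l$th coordinate of every point of $Q\cup Q'$. The coordinate $u_j$ is within $3h_j/2$ of that of the centre of $Q$.

In $a_k(u)-a_{k'}(u)$ the terms of levels $l<j$ cancel. By (11), level $j$ contributes at least $\Delta/(2A_j)-2h_j$, and each level $l>j$ contributes at least $-6h_j$. Therefore
$$a_k(u)-a_{k'}(u)\ge\frac{\Delta}{2A_j}-6dh_j.$$
Furthermore,
$$\tau\|u-u^{k'}\|_E\le\sum_l\frac b{4b_l}|u_l-u^{k'}_l|\le\frac\Delta{4A_j}+dh_j .$$
Since $\Delta/(4A_j)\ge10dh_j$, this proves (12).

By (12), the sets $u^k+E$ are disjoint and $F_0=a_k+\tau\|\cdot-u^k\|_E$ on $u^k+E$. The conditions of Definition 5.1 follow. □

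**Theorem 5.4** *Let $\delta$ be sufficiently small and $N=\max\{L_2(\delta),\delta^{-d/2}\}$. Then*
$$N^2\ge c\,v\,n(v)\,\delta^{-d}\qquad\text{whenever}\quad\delta^{1/(13d^3)}\le v\le1 .$$

*Proof* If $N>\delta^{-2d/3}$, the claim follows from Theorem 2.4. So let $N\le\delta^{-2d/3}$, and let $Z$ be the first round of an optimal procedure. We look for an ellipsoid many of whose translates miss $Z$.

Let $m$ be the least integer with $m^d>2^{d+1}N/n(v)$. Since $n(v)\le Cv^{-2}$, the ratio $N/n(v)$ exceeds 1, and
$$m^d\le CN/n(v),\qquad c\,v^2\delta^{-1/2}\le m\le C\delta^{-2/3}.\tag{13}$$
Divide a cube of diameter 1 centred at the origin into $m^d$ equal closed subcubes. A point lies in at most $2^d$ of them, so at least half contain fewer than $n(v)$ points of $Z$. By the definition of $n(v)$ and John's theorem, each of these contains an ellipsoid $z+LB/m$ that misses $Z$. Here $\|L\|\le1$ and $|\det L|\ge cv$, and hence $\|L^{-1}\|\le C/v$.

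Round the entries of $L$ to multiples of $c'v$, where $c'$ is a small constant. The resulting matrix $L^0$ satisfies $\|L^{-1}L^0-I\|\le1/4$, and therefore
$$\tfrac14LB\subseteq\tfrac13L^0B\subseteq\tfrac12LB.$$
There are at most $Cv^{-d^2}$ possible matrices $L^0$. Fix one that occurs for at least $c\,v^{d^2}m^d$ subcubes, and put $E=L^0B/(3m)$. The semi-axes of $E$ lie in $[cv/m,\,1/m]$, and
$$\operatorname{vol}E\ge c\,v/m^d\ge c\,v\,n(v)/N .$$
Let $W$ be the union of the sets $z+E$ over these subcubes. Then $W\subseteq\frac12B$ and $\operatorname{vol}W\ge c\,v^{d^2+1}$. For every $u\in W$, the set $u+E$ misses $Z$.

We apply Proposition 5.3 with $A\le C/v$, so that $q\le Cv^{-d^2-3}$. Its hypothesis holds for small $\delta$, because (13) gives
$$m\,q^{-d}\ge c\,\delta^{-1/2}v^{d^3+3d+2}\ge c\,\delta^{-1/2+6/13}\ge1 .$$
The system obtained misses $Z$ and has depth $\tau\ge cv/m\ge c\,\delta^{1/13+2/3}\ge512\delta$. Proposition 5.2 now gives
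$$N\ge cM\tau^d\delta^{-d}\ge c\,\delta^{-d}\operatorname{vol}E\ge c\,v\,n(v)\,\delta^{-d}/N.\qquad\square$$

*Proof of Theorem 2.5* We begin with the upper bounds, which all use Proposition 3.2. For Statement 1 we apply (3), and for Statement 3 we apply Theorem 4.6. For Statement 2 we apply Theorem 4.5 with $v=\epsilon^{d/2}\sqrt{D(\epsilon^{d/2})}$. This number tends to zero with $\epsilon$ by Theorem 2.4, and $D(v)\le D(\epsilon^{d/2})$.

The lower bound in Statement 3 is Proposition 2.3. For the other two let $\delta=C\epsilon$ as in Proposition 3.3. A one-round procedure is a two-round procedure with an empty first round. The ball $B$ is a system of depth 1, with $F_0(u)=|u|$ and $a_1=0$. Hence $L_1(\delta)\ge c\,\delta^{-d}$ by Proposition 5.2.

Finally, Propositions 2.3 and 3.3 show that the number $N$ in Theorem 5.4 is at most $CN_2(\epsilon)$. For small $\epsilon$ that theorem applies to every $v\in[\epsilon^\gamma,1]$. Taking the supremum over $v$ gives the lower bound in Statement 2. □

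### Illustrative example

The three-round method can start with a regular grid. The following example shows that, for $p\ge3$, a two-round method with such a start loses a power of $1/\epsilon$.

**Example 5.5** Let $p\ge3$. Suppose that the first round uses exactly those parameters $w$ or $\lambda$ in $\Lambda$ whose components are multiples of $1/m$. It then costs at least $c\,m^d$.

In the reduction of Proposition 3.3 the evaluation points lie on equidistant parallel hyperplanes. After a rotation they miss a slab $|u_1-\beta|\le\tau$, where $|\beta|\le1/4$ and $c/m\le\tau\le1/6$. Write $u=(u_1,u')$ and put
$$F_0(u)=|u_1-\beta|+\max_{|z'|\le1}\big(2z'^Tu'-|z'|^2\big).$$
The maximum equals $|u'|^2$ for $|u'|\le1$. Let $E$ have semi-axes $\tau,\sqrt\tau,\dots,\sqrt\tau$. There are $c\,\tau^{-(d-1)/2}$ disjoint translates of $E$ with centres $(\beta,z')$, $|z'|\le1/4$.

For such a centre let $a(u)=2z'^Tu'-|z'|^2$. On the corresponding translate,
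$$F_0(u)-a(u)=|u_1-\beta|+|u'-z'|^2.$$
Testing the maximum at the points at distance $\sqrt\tau/2$ from $z'$ gives, for all $u$,
$$F_0(u)-a(u)\ge|u_1-\beta|+\sqrt\tau\,|u'-z'|-\tau/4.$$
So the translates form a system of depth $\tau$.

If $\tau<512\delta$, the first round already costs $c\,\epsilon^{-d}$. Otherwise Proposition 5.2 shows that the total cost is at least $c\,(m^d+m^{-(d+1)/2}\epsilon^{-d})$. In both cases it is at least
$$c\,\epsilon^{-2d^2/(3d+1)}.$$
For three objectives this is $c\,\epsilon^{-8/7}$, whereas three rounds need only $O(\epsilon^{-1})$.

## 6 One round of the elastic constraint method

A ray problem prescribes the direction of a boundary point, and a weighted sum prescribes its trade-offs. An elastic constraint problem can prescribe the values of some objectives and the trade-offs of the others. This is enough to imitate the projections of [8,9], with a piecewise linear function in place of the squared distance.

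**Theorem 6.1** *Let $m$ be a positive integer and $\mathcal T=\{0,\frac1m,\dots,1\}$. For a problem (1), solve $\mathrm{EC}(j,\mu,\pi)$ for every $j$ and every choice of*
$$(\mu_i,\pi_i)\in(\mathcal T\times\{2\})\cup(\{0\}\times\mathcal T),\qquad i\ne j.$$
*Take any optimal solution $x$ of each of these $p(2m+2)^d$ problems. Then the convex hull of the points $f(x)$ plus $\mathbb R^p_{\geqq}$ is an $\epsilon$-approximation with $\epsilon=5d/(4m^2)$.*

*Proof* Put $h=1/m$. Let $\lambda\geqq0$ have largest component $\lambda_j=1$, and let $y^0\in\mathcal Y$ minimize $\lambda^Ty$ over $\mathcal P$. Since $\lambda^Te\ge1$, it suffices by the separation theorem to find a computed point $y$ with $\lambda^T(y-y^0)\le5dh^2/4$.

For $i\ne j$ choose $c_i\in h\mathbb Z$ with $0\le c_i-(\lambda_i-y^0_i)<h$. Let $\psi_i$ be a convex piecewise linear function whose slope on $(kh,(k+1)h)$, $k\in\mathbb Z$, is the point of $[0,1]$ nearest to $c_i+kh$. The monotone function $y_j+\sum_{i\ne j}\psi_i(y_i)$ attains its minimum over $\mathcal P$ at some $y^*\in\mathcal Y$.

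By the optimality condition there is a vector $\lambda^*$, with $\lambda^*_j=1$ and $\lambda^*_i\in\partial\psi_i(y^*_i)\subseteq[0,1]$, such that $y^*$ minimizes $\lambda^{*T}y$ over $\mathcal P$. For each $i\ne j$,
$$y^*_i\in\mathcal T\quad\text{or}\quad\lambda^*_i\in\mathcal T.\tag{14}$$

Put $\alpha=\lambda^*-\lambda$ and $\beta=y^*-y^0$. Then $\alpha_j=0$, and the optimality of $y^0$ and $y^*$ gives $\alpha^T\beta\le0$. For $i\ne j$, the number $\lambda^*_i$ is the point of $[0,1]$ nearest to $\lambda_i+r_i$, for some $r_i$ with $|r_i-\beta_i|\le h$. Since $\lambda_i\in[0,1]$, the number $\alpha_i$ lies between $0$ and $r_i$. Hence $\alpha_i\beta_i\ge\alpha_i^2-h|\alpha_i|$. Summing and using $\|\alpha\|_1^2\le d\,|\alpha|^2$, we obtain
$$\|\alpha\|_1\le dh,\qquad-\alpha^T\beta\le dh^2/4.\tag{15}$$

We next choose a problem from the list in a way that allows for ties among its solutions. For $i\ne j$ let $K_i$ be the smallest closed interval with end points in $\mathcal T$ that contains $y^*_i$. It is a single point if $y_i^*\in\mathcal T$. Let $\Omega$ be the set of minimizers of $\lambda^{*T}y$ over $\mathcal P$ with $y_i\in K_i$ for all $i\ne j$. Choose $\bar y\in\Omega$ so that $I=\{i\ne j:\bar y_i\in\mathcal T\}$ is as large as possible.

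Put $(\mu_i,\pi_i)=(\bar y_i,2)$ for $i\in I$, and $(\mu_i,\pi_i)=(0,\lambda^*_i)$ for the other $i\ne j$. By (14) these parameters are on the list. The computed point $y$ minimizes
$$\Theta(y)=y_j+\sum_{i\ne j}\pi_i\max\{y_i-\mu_i,0\}$$
over $\mathcal Y$, and by monotonicity over $\mathcal P$.

Obtain $y'\in\mathcal P$ from $y$ by replacing $y_i$ with $\max\{y_i,\bar y_i\}$ for $i\in I$. This does not change $\Theta$, so
$$0\ge\Theta(y')-\Theta(\bar y)=\lambda^{*T}(y'-\bar y)+\sum_{i\in I}(2-\lambda^*_i)(y'_i-\bar y_i).$$
All terms on the right are nonnegative. Thus $y'$ minimizes $\lambda^{*T}y$ over $\mathcal P$, and $y'_i=\bar y_i$ for $i\in I$.

On the segment from $\bar y$ to $y'$, no coordinate outside $I\cup\{j\}$ can reach $\mathcal T$. Indeed, the first point at which this happened would lie in $\Omega$ and contradict the choice of $\bar y$. Hence $|y'_i-y^*_i|\le h$ for all $i\ne j$. With (15) we conclude that
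$$\lambda^T(y-y^0)\le\lambda^T(y'-y^0)=\lambda^{*T}(y'-y^0)-\alpha^T\beta-\alpha^T(y'-y^*)\le\tfrac54dh^2.\qquad\square$$

The list does not depend on the problem and has $O(\epsilon^{-d/2})$ entries. This order is optimal by Proposition 2.3.

## 7 Conclusion

We have studied how much feedback a deterministic method needs to approximate a bounded convex problem with a fixed number of objectives, using the optimal order of scalarizations. For the elastic constraint method one round suffices. For the ray problem of [11] with a fixed interior point, and for weighted sums, the least number of rounds is two if Danzer's problem has a positive answer in $\mathbb R^{p-1}$, and three otherwise. In particular it is two for bi-objective problems. The upper bounds require no differentiability, and the lower bounds hold in the differentiable case even when supporting hyperplanes are supplied.

We have counted only scalarizations and assumed that they are solved exactly. We have not bounded the work in Steps (i2)–(i4) of Algorithm 4.4, and our constants grow quickly with $p$. An efficient implementation of these steps remains to be developed. The lower bounds for one and two rounds do not cover randomized methods or methods that combine several types of scalarization.
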